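\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\supp}{\operatorname{supp}}

\title{The Query Complexity of Support Search for Standard Quadratic Programming: Comparisons, Values and Matrix Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard quadratic programming (StQP) in $n$ variables, with at most $K$ positive coordinates, reduces to a search over admissible supports. For fixed $K$, quantum minimum finding performs this search with $O(n^{K/2})$ candidate queries. All candidates, however, are generated by only $O(n^2)$ numbers. We ask how many queries are really needed, and show that the answer depends on what a query returns. If it tests admissibility and compares two supports, then for fixed $K\ge2$ the complexity over general, possibly nonconvex, instances is $\Theta(n^K)$ classically and $\Theta(n^{K/2})$ quantumly. Without a cardinality bound, classical algorithms need $\Omega(\varphi^n/n)$ such queries, where $\varphi$ is the golden ratio, whereas $O(2^{n/2})$ quantum queries suffice. If a query returns the value of an admissible support, then for every $K$ a deterministic algorithm finds all admissible supports of size at most $K$ with $O(Kn^2)$ queries. It rests on a structural theorem: in an admissible support, all pairs of indices but at most one lie in a smaller admissible support. Finally, for fixed $K\ge3$, quantum algorithms must read $\Omega(n^{2-6/(K+1)})$ support values or matrix entries, even for positive definite matrices. The quantum entry complexity is therefore $n^{2-\Theta(1/K)}$. All bounds are unconditional, and they count queries, not running time.
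\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a symmetric rational $n\times n$ matrix $Q$ and an integer $1\le K\le n$, consider the problem
\begin{equation}\label{eq:stqp}
(\mathrm{StQP}_K)\qquad \min\{x^\top Qx:\ x\in\Delta^n,\ |\supp(x)|\le K\},
\end{equation}
where $\Delta^n=\{x\in\mathbb R^n_+:e^\top x=1\}$ and $e$ is the all-ones vector. For $K=n$ this is standard quadratic programming \citep{Bomze1998}, which contains the maximum-clique problem \citep{MotzkinStraus1965}. When $Q$ is a covariance matrix, it is the choice of a minimum-variance portfolio of at most $K$ assets.

\paragraph{Quantum support search.}
Some minimizer of \eqref{eq:stqp} lies in the relative interior of a face on which the objective is strictly convex \citep{ScozzariTardella2008,Cesarone2013}. The index sets of faces with these two properties are called admissible supports. \citet{CCS2026} build reversible circuits that test a support for admissibility and compare it with an incumbent. Combined with the algorithm of \citet{DurrHoyer1996}, these circuits find an optimal support with $O(n^{K/2})$ candidate queries for fixed $K$. The authors measure this against the $O(n^K)$ queries of exhaustive enumeration.

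\paragraph{The gap: structured oracles.}
Quantum minimum finding is optimal on an arbitrary list, but the list of supports is far from arbitrary. For the binary version of the problem, this matters a great deal. A linear function on any family of subsets of a $d$-element set can be minimized with $\widetilde O(d^2)$ classical comparisons \citep{CohenAddad2025}, by the inference method of \citet{KLM2019}. A binary quadratic objective is linear in the pairs, so $\widetilde O(n^4)$ comparisons suffice whatever $K$ is.

This argument does not apply to StQP, where the value of a support is a nonlinear function of $Q$. Nor can one simply recover $Q$ from the supports of size two, since an inadmissible pair has no value to report. It is thus unclear whether enumeration is the right classical baseline, and whether $n^{K/2}$ quantum queries are necessary. We settle both questions for fixed $K$.

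\paragraph{Contributions.}
We study three oracles, which return comparisons of supports, values of admissible supports, and entries of $Q$. Table~\ref{tab:main} gives the bounds for fixed $K$.
\begin{enumerate}[leftmargin=*]
\item \emph{Pairs in admissible supports} (Section~\ref{sec:pairs}). Every admissible support has at most one pair of indices that lies in none of its admissible proper subsets. No convexity or genericity assumption on $Q$ is needed.
\item \emph{Search by values} (Section~\ref{sec:values}). For every $K$, at most $n+(K-1)\binom n2$ value queries determine all admissible supports of size at most $K$. In particular, unrestricted StQP needs only $O(n^3)$ value queries.
\item \emph{Search by comparisons} (Section~\ref{sec:comparisons}). For fixed $K\ge2$ and general matrices, enumeration and quantum minimum finding are both optimal up to constant factors. For $K=n$, classical algorithms need $\Omega(\varphi^n/n)$ comparisons, with $\varphi=(1+\sqrt5)/2$. Since $\varphi>\sqrt2$, quantum support search uses exponentially fewer comparisons in the worst case than any classical algorithm.
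\item \emph{Quantum access to the matrix} (Section~\ref{sec:entries}). For fixed $K\ge3$, quantum algorithms need $\Omega(n^{2-6/(K+1)})$ value or entry queries, even when $Q$ is positive definite. With values available, the quantum saving is therefore at most a factor $O(n^{6/(K+1)})$.
\end{enumerate}

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Oracle & Randomized & Quantum, lower & Quantum, upper\\
\midrule
Comparison & $\Theta(n^K)$ & $\Omega(n^{K/2})$ & $O(n^{K/2})$\\
Value & $\Theta(n^2)$ & $\Omega(n^{2-6/(K+1)})$ & $O(n^2)$\\
Entry & $\Theta(n^2)$ & $\Omega(n^{2-6/(K+1)})$ & $O(n^{2-2/(K+1)}\log^3n)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of queries for $\mathrm{StQP}_K$ with fixed $K\ge3$.}
\label{tab:main}
\end{table}

\paragraph{Scope and positioning.}
Computation between queries is free throughout. The value algorithm still enumerates supports internally, and the lower bounds say nothing about running time when $Q$ is given explicitly. The hard instances for comparisons are nonconvex, and we do not settle that model for positive semidefinite $Q$.

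Several ingredients are known. In the convex case, admissible supports are the corrals of \citet{Wolfe1976}. That every admissible support of size at least two has an admissible facet underlies the increasing-set method of \citet{Cesarone2013}. Our comparison bound for $K=n$ uses the Gale diagram of a cyclic polytope \citep{Gale1963}. The upper bound for entries is a routine application of quantum walks \citep{Ambainis2007,ChildsEisenberg2005}, and the lower bound is a reduction from the $k$-sum problem \citep{BelovsSpalek2013}.

Lower bounds for detecting $K$-cliques transfer to $\mathrm{StQP}_K$ by the Motzkin--Straus theorem. For recent work on such graph problems, see the preprints arXiv:2612.24473 and arXiv:2612.25279. We know of no lower bound of the form $n^{2-O(1/K)}$ for clique detection. Our proof uses continuous weights and does not give one. To our knowledge, the four results listed above are new.

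\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the notation and the oracles. Sections~\ref{sec:pairs} and~\ref{sec:values} give the structural theorem and the value algorithm. Sections~\ref{sec:comparisons} and~\ref{sec:entries} prove the lower bounds for comparisons and entries, and Section~\ref{sec:conclusions} lists what remains open. A bit-length estimate and the quantum walk are deferred to Appendices~\ref{app:bits} and~\ref{app:walk}.

\section{Support characterization and oracle models}
\label{sec:prelim}

\subsection{Admissible supports}

For a nonempty $I\subseteq[n]=\{1,\dots,n\}$, let $Q_I$ be the principal submatrix on $I$, and put
\[
\Delta_I=\{x\in\Delta^n:\supp(x)\subseteq I\},\qquad w(I)=\min_{x\in\Delta_I}x^\top Qx .
\]
The support $I$ is \emph{admissible} if the objective is strictly convex on $\Delta_I$ and its minimizer $u$ on $\Delta_I$ has support exactly $I$. In that case
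\begin{equation}\label{eq:stationary}
(Qu)_i=w(I)\qquad(i\in I).
\end{equation}
Singletons are admissible, and admissibility of $I$ depends only on $Q_I$.

\begin{proposition}[{\citealp[Corollary~4]{Cesarone2013}}]\label{prop:support}
The optimal value of \eqref{eq:stqp} is the minimum of $w(I)$ over admissible supports with $|I|\le K$.
\end{proposition}

Applied to $Q_T$, this shows that every nonempty $T$ contains an admissible $I$ with $w(I)=w(T)$.

The \emph{convexity graph} $G$ joins $i$ and $j$ when $q_{ii}+q_{jj}-2q_{ij}>0$. Admissible supports are cliques of $G$. Hence, if its clique number satisfies $\omega(G)\le K$, problem \eqref{eq:stqp} has the same optimal admissible supports as the unrestricted problem.

\begin{lemma}[Block restriction]\label{lem:blocks}
Partition $[n]$ into $K$ blocks. Obtain $Q'$ from $Q$ by adding a constant $c\ge\max_{i,j}|q_{ii}+q_{jj}-2q_{ij}|$ to every off-diagonal entry within a block. Then the convexity graph of $Q'$ has clique number at most $K$. The admissible supports of $Q'$ are those of $Q$ that meet each block at most once, and their values are unchanged.
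\end{lemma}

\begin{proof}
Two indices in one block are nonadjacent for $Q'$. If $I$ meets each block at most once, then $Q'_I=Q_I$.
\end{proof}

\subsection{Oracles}

An algorithm knows $n$ and $K$ but not $Q$. With probability at least $2/3$, it must output an admissible support of size at most $K$ and of minimum value. Order admissible supports by value, breaking ties by a fixed numbering of the subsets of $[n]$, and denote this order by $\prec$. For supports $I,J$ of size at most $K$, the oracles are as follows.
\begin{itemize}[leftmargin=*]
\item A \emph{comparison query} $(I,J)$ reports which of $I$ and $J$ are admissible and, if both are, whether $I\prec J$.
\item A \emph{value query} $I$ returns $w(I)$ if $I$ is admissible, and a failure symbol otherwise.
\item An \emph{entry query} $(i,j)$ returns $q_{ij}$.
\end{itemize}
Quantum algorithms may query in superposition. A comparison can be simulated with $O(1)$ value queries, and a value query with $O(K^2)$ entry queries.

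The improvement and layer-order predicates of \citet{CCS2026} are functions of one comparison query. Until it has selected its final support, their algorithm uses values only to compare supports, so it belongs to the first model.

We use the standard bounds for unstructured search. Finding the unique marked element among $N\ge2$ takes $\Omega(N)$ randomized queries and $\Omega(\sqrt N)$ quantum queries \citep{BBBV1997}.

\section{Pairs in admissible supports}
\label{sec:pairs}

Let $T$ be admissible. A pair $\{i,j\}\subseteq T$ is \emph{new in $T$} if no admissible proper subset of $T$ contains it. The entry $q_{ij}$ of a new pair affects $w(T)$, but it appears in the value of no admissible proper subset.

New pairs occur in supports with more than two elements. For example, let
\[
Q=\begin{pmatrix}10&-11&-4\\-11&17&3\\-4&3&2\end{pmatrix}.
\]
This matrix is positive semidefinite with kernel spanned by $(5,2,7)^\top$, so $\{1,2,3\}$ is admissible. Since $q_{23}>q_{33}$, the minimizer on the edge $\{2,3\}$ is a vertex. Thus $\{2,3\}$ is new.

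\begin{theorem}[At most one new pair]\label{thm:pairs}
For every symmetric matrix $Q$, every admissible support contains at most one new pair.
\end{theorem}

The statement would be immediate if an admissible support always had two admissible facets. That is false: a loaded tetrahedron can have a single stable face \citep[see][]{ADD2025}. The proof instead constructs a separating vector from two hypothetical new pairs.

\begin{proof}
Let $T$ be admissible with $|T|\ge3$, and let $u$ be its minimizer. By strict convexity, $Q_T$ defines an inner product $\langle\cdot,\cdot\rangle$ on $\{x\in\mathbb R^T:e^\top x=0\}$. Put
\[
p_i=e_i-u,\qquad p(x)=\sum_{i\in T}x_ip_i=x-(e^\top x)u ,
\]
where $e_i$ is a unit vector. Then $p(x)=0$ exactly when $x$ is a multiple of $u$. By \eqref{eq:stationary},
\[
x^\top Qx=w(T)+\|p(x)\|^2\qquad(x\in\Delta_T).
\]
For a nonempty $F\subsetneq T$, let $x^F$ be the minimizer on $\Delta_F$. Its support is an admissible proper subset of $T$, and first-order optimality gives
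\begin{equation}\label{eq:acute}
\langle p(x^F),p_i\rangle\ge\|p(x^F)\|^2>0\qquad(i\in F).
\end{equation}

\emph{All new pairs share an index.} Take the largest ball centered at $u$ and contained in $\Delta_T$, and a point at which it touches the relative boundary. The ball has only one supporting hyperplane there, so this point lies on exactly one facet, say $\Delta_{T\setminus\{z\}}$. It minimizes the objective on that facet. Hence $T\setminus\{z\}$ is admissible, and every new pair contains $z$.

\emph{A separating vector.} Suppose that $\{z,a\}$ and $\{z,a'\}$ are distinct new pairs, and let $\Gamma=T\setminus\{z,a,a'\}$. Let $v$ be the point of minimum norm in
\[
p_z+\operatorname{cone}\{p_i:i\in\Gamma\}.
\]
Write $v=p(y)$, where $y\ge0$ is supported on $\Gamma\cup\{z\}$ and $y_z=1$. Since $y$ is not a multiple of $u$, we have $v\ne0$. The optimality conditions for $v$ give
\begin{equation}\label{eq:v}
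\langle v,p_i\rangle\ge0\quad(i\in\Gamma),\qquad \langle v,p_z\rangle=\|v\|^2>0 .
\end{equation}
We claim that $\langle v,p_a\rangle\ge0$.

\emph{Decomposition into face minimizers.} Fix $\varepsilon>0$ and put $x=y+\varepsilon e_a$. Its support $F_1$ omits $a'$. Subtract from $x$ the largest multiple of $x^{F_1}$ that leaves a nonnegative vector. The remainder has a strictly smaller support $F_2$. Repeating until nothing remains gives
\[
x=\sum_l s_l\,x^{F_l},\qquad s_l>0,\qquad T\supsetneq F_1\supsetneq F_2\supsetneq\cdots .
\]
The faces are nested, so by \eqref{eq:acute} the vectors $p(x^{F_l})$ have pairwise positive inner products.

Let $x'$ be the sum of those terms whose support contains $z$. Because $\{z,a\}$ is new, none of these supports contains $a$. Thus $x'\ge0$ is supported on $\Gamma\cup\{z\}$, and $x'_z=1$. Deleting terms from a sum of vectors with nonnegative inner products cannot increase its norm. Therefore
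\[
\|v+\varepsilon p_a\|=\|p(x)\|\ge\|p(x')\|\ge\|v\| .
\]
Letting $\varepsilon\to0$ proves the claim.

\emph{Conclusion.} The same argument gives $\langle v,p_{a'}\rangle\ge0$. Together with \eqref{eq:v} and $u>0$, this yields
\[
0=\langle v,p(u)\rangle=\sum_{i\in T}u_i\langle v,p_i\rangle\ge u_z\|v\|^2>0,
\]
a contradiction.
\end{proof}

\section{Exact support search with a value oracle}
\label{sec:values}

The algorithm learns entries of $Q$ one cardinality layer at a time. By Theorem~\ref{thm:pairs}, an admissible support in the next layer involves at most one unknown entry. We show that all supports involving the same unknown entry can be tested with a single query.

\subsection{One query for each unknown entry}

Suppose that the diagonal of $Q$ is known, together with the entries indexed by a set $E$ of pairs. Call $E$ \emph{$k$-complete} if it contains all pairs of every admissible support of size at most $k$.

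Let $E$ be $(k-1)$-complete and let $\{a,z\}\notin E$. A \emph{candidate} for $\{a,z\}$ is a $k$-set $T\supseteq\{a,z\}$ all of whose other pairs lie in $E$. For a candidate, the function
\[
f_T(x)=x^\top Qx-2q_{az}x_ax_z\qquad(x\in\Delta_T)
\]
is known. So are the quantities
\begin{align*}
b_T&=\min\{w(T\setminus\{a\}),\,w(T\setminus\{z\})\},\\
\Theta_T(\lambda)&=\sup\Bigl\{\frac{\lambda-f_T(x)}{2x_ax_z}:\ x\in\Delta_T,\ x_ax_z>0\Bigr\}\in\mathbb R\cup\{+\infty\}.
\end{align*}

\begin{proposition}[Threshold characterization]\label{prop:threshold}
A candidate $T$ is admissible if and only if $q_{az}<\Theta_T(b_T)$. In that case $q_{az}=\Theta_T(w(T))$.
\end{proposition}

\begin{proof}
The minimum of the objective over the points of $\Delta_T$ with $x_ax_z=0$ is $b_T$. Hence $q_{az}<\Theta_T(b_T)$ if and only if $w(T)<b_T$.

If $T$ is admissible, its minimizer is unique and has full support, so $w(T)<b_T$. Conversely, let $w(T)<b_T$, and take an admissible $I\subseteq T$ with $w(I)=w(T)$. Then $I$ contains both $a$ and $z$. Since $E$ is $(k-1)$-complete and $\{a,z\}\notin E$, we have $|I|\ge k$. Thus $I=T$.

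Finally, $f_T(x)+2q_{az}x_ax_z\ge w(T)$ on $\Delta_T$, with equality at the minimizer. For admissible $T$ that minimizer has $x_ax_z>0$, which gives the last statement.
\end{proof}

\paragraph{Algorithm.}
Query the $n$ singletons and set $E_1=\emptyset$. For $k=2,\dots,K$, initialize $E_k=E_{k-1}$. Then do the following for each pair $\{a,z\}\notin E_{k-1}$ that has a candidate with respect to $E_{k-1}$.
\begin{enumerate}[leftmargin=*]
\item Query one candidate $T$ for which $\Theta_T(b_T)$ is largest.
\item If $T$ is admissible, compute $q_{az}=\Theta_T(w(T))$ and add $\{a,z\}$ to $E_k$.
\end{enumerate}
These quantities are semialgebraically defined over $\mathbb Q$, so they can be computed and compared exactly.

\subsection{Correctness and query bounds}

\begin{theorem}[Value queries]\label{thm:values}
For every $Q$ and every $K$, the algorithm determines all admissible supports of size at most $K$, with their values and minimizers, using at most
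\[
n+(K-1)\binom n2
\]
value queries. For $K\ge2$, every randomized algorithm for $\mathrm{StQP}_K$ needs $\Omega(n^2)$ queries in the value model and in the entry model.
\end{theorem}

\begin{proof}
We show by induction that $E_k$ is $k$-complete. This is clear for $k=1$. Let $T$ be admissible with $|T|=k$, and suppose that it has a pair $\{a,z\}\notin E_{k-1}$. Every pair of $T$ outside $E_{k-1}$ is new in $T$. By Theorem~\ref{thm:pairs} there is only one such pair, so $T$ is a candidate for $\{a,z\}$.

The queried candidate has a threshold at least $\Theta_T(b_T)$. By Proposition~\ref{prop:threshold} it is also admissible, and $q_{az}$ is computed correctly. This completes the induction.

At the end, a set of size at most $K$ with a pair outside $E_K$ is inadmissible. For every other such set the principal submatrix is known. Each layer $k\ge2$ uses at most one query per pair.

For the lower bound, take $Q=ee^\top-e_ie_j^\top-e_je_i^\top$ with an unknown pair $\{i,j\}$. Singletons have value $1$, and the only other admissible support is $\{i,j\}$, with value $1/2$. Both oracles reduce to unstructured search among $\binom n2$ pairs.
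\end{proof}

Values can be obtained from \emph{threshold queries}, which ask whether $I$ is admissible with $w(I)<p/\delta$, for a fraction chosen by the algorithm.

\begin{corollary}[Threshold queries]\label{cor:threshold}
If $Q$ has integer entries of absolute value at most a known $2^B$, with $B\ge1$, then $\mathrm{StQP}_K$ can be solved deterministically with $O(K^2n^2(B+\log(K+1)))$ threshold queries.
\end{corollary}

\begin{proof}
The value of an admissible support is a fraction whose numerator and denominator have $O(K(B+\log(K+1)))$ bits \citep[Propositions~4 and~5]{CCS2026}. One query, with threshold $2^B+1$, tests admissibility. Binary search in the sorted list of such fractions then finds the value.
\end{proof}

The comparison circuit of \citet{CCS2026} holds the incumbent's value in a register as a fraction. Loading a freely chosen fraction there, with ties set to lose, turns it into a threshold oracle. The next section shows that the outcome is very different if the register holds only values of supports.

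\section{Lower bounds for comparison oracles}
\label{sec:comparisons}

We plant an optimal support without changing any comparison among the other supports. The construction starts from a form that vanishes on a polytope. An extra variable is then made useful at exactly one vertex of that polytope.

\subsection{Planting one support}

Let $k\ge1$ and $m<n$. Call an integer $(k-1)\times m$ matrix $M$ \emph{nondegenerate} if every nonzero solution of $Mx=0$, $x\ge0$, has at least $k$ positive coordinates. For $k=1$ the matrix has no rows.

Let $\mathcal V$ be the family of supports of such solutions that have size exactly $k$. The solution with a given support in $\mathcal V$ is unique up to scaling, since otherwise a combination of two solutions would have smaller support. Put $Z=\{m+1,\dots,n\}$ and
\[
\mathcal N=\{\sigma\cup\{z\}:\ \sigma\in\mathcal V,\ z\in Z\}.
\]

\begin{proposition}[Planted support]\label{prop:plant}
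Let $M$ be nondegenerate. There are symmetric integer matrices $Q^{(0)}$ and $Q^{(T)}$, $T\in\mathcal N$, of order $n$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $Q^{(T)}$, the support $T$ is admissible and is the only admissible support with negative value.
\item Apart from $T$, the matrices $Q^{(T)}$ and $Q^{(0)}$ have the same admissible supports, in the same order $\prec$.
\end{enumerate}
Their entries have bit length polynomial in $n$ and in the bit length of the entries of $M$.
\end{proposition}

\begin{proof}
\emph{The base matrix.} Let $R$ be block diagonal, with $M^\top M$ on $[m]$ and the identity on $Z$. Put $Q^{(0)}=DRD$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ has positive integer entries. Then $Q^{(0)}\succeq0$. We choose $D$ so that, for the supports $I$ with $Q^{(0)}_I\succ0$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
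\item the vector $(Q^{(0)}_I)^{-1}e$ has no zero coordinate;
\item the numbers $e^\top(Q^{(0)}_I)^{-1}e$ are pairwise distinct.
\end{enumerate}
With $c_i=1/d_i$, these conditions concern the linear forms $(R_I^{-1}c_I)_i$ and the quadratic forms $c_I^\top R_I^{-1}c_I$. The linear forms are nonzero. The quadratic forms are distinct, because the coefficient of $c_i^2$ is positive exactly when $i\in I$.

We must therefore avoid the zeros of at most $2\cdot4^n$ nonzero polynomials of degree at most two. Their product has degree at most $4^{n+1}$, so a choice with all $d_i\le4^{n+1}+1$ exists.

If $Q^{(0)}_I\succ0$, the minimizer on the affine hull of $\Delta_I$ is a positive multiple of the vector in (i). Its value is the reciprocal of the number in (ii). If $Q^{(0)}_I$ is singular and $I$ is admissible, then the minimizer is a null vector. In that case its value is zero and $I\subseteq[m]$.

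\emph{The perturbation.} For $\sigma\in\mathcal V$, let $x^\sigma\in\Delta_\sigma$ be the point with $Q^{(0)}x^\sigma=0$. Fix $T=\sigma\cup\{z\}$. Define $h\in\mathbb Z^n$ by
\[
h_i=-1\ \ (i\in\sigma),\qquad h_i=L\ \ (i\in[m]\setminus\sigma),\qquad h_i=0\ \ (i\in Z).
\]
Every other $\sigma'\in\mathcal V$ has an index outside $\sigma$. For a large integer $L$ we thus have $h^\top x^{\sigma'}>0$ for all $\sigma'\ne\sigma$, while $h^\top x^\sigma=-1$. Put
\[
Q(\varepsilon)=Q^{(0)}+\varepsilon\,(he_z^\top+e_zh^\top).
\]
We prove (a) and (b) for $Q(\varepsilon)$ when $\varepsilon>0$ is sufficiently small. Supports not containing $z$ have unchanged submatrices.

\emph{Nonsingular supports.} Suppose that $Q^{(0)}_I\succ0$. By (i) and continuity, admissibility of $I$ does not change. If $I$ is admissible, its value stays positive. By (ii), the order among these values does not change either.

\emph{Singular supports.} Suppose that $z\in I$ and $Q^{(0)}_I$ is singular. Then $I$ is inadmissible for $Q^{(0)}$. Assume that it is admissible for $Q(\varepsilon)$ along a sequence $\varepsilon\to0$, with minimizer $u_\varepsilon$ and value $w_\varepsilon$. We show that $I=T$.

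Let $J=I\cap[m]$. The matrix $Q(\varepsilon)_J=Q^{(0)}_J$ is singular, and its form is strictly convex on $\Delta_J$. Hence its kernel is spanned by one vector $r$ with $e^\top r=1$. Extended by zeros, $r$ also spans the kernel of $Q^{(0)}_I$. Multiplying \eqref{eq:stationary} by $r$ gives
\begin{equation}\label{eq:weps}
w_\varepsilon=\varepsilon\,(h^\top r)\,(u_\varepsilon)_z .
\end{equation}
Thus $w_\varepsilon\to0$, and consequently $u_\varepsilon^\top Q^{(0)}u_\varepsilon\to0$. Every limit point of $u_\varepsilon$ equals $r$, so $r\ge0$.

By nondegeneracy, $r$ has at least $k$ positive coordinates. The columns of $M$ indexed by $J$ have rank at most $k-1$ and a one-dimensional kernel, so $|J|\le k$. Therefore $J\in\mathcal V$ and $r=x^J$.

The point $r\in\Delta_I$ has value zero and differs from the unique minimizer $u_\varepsilon$. Hence $w_\varepsilon<0$. By \eqref{eq:weps}, $h^\top x^J<0$, and so $J=\sigma$. If $I$ contained another index $z'\in Z$, then \eqref{eq:stationary} would give $w_\varepsilon=d_{z'}^2(u_\varepsilon)_{z'}>0$. Thus $I=T$.

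\emph{Conclusion.} This proves (b), and shows that all admissible supports other than $T$ have nonnegative value. At the point $(1-t)x^\sigma+te_z$, the objective equals $t^2d_z^2-2\varepsilon t(1-t)$, which is negative for small $t>0$. By Proposition~\ref{prop:support}, some admissible support has negative value, and it must be $T$. This proves (a).

We take for $Q^{(T)}$ an integer multiple of $Q(\varepsilon)$. Appendix~\ref{app:bits} gives a suitable $\varepsilon$ of polynomial bit length.
\end{proof}

\subsection{Optimality of enumeration and of minimum finding}

\begin{theorem}[Comparison queries]\label{thm:comparisons}
In the comparison model, $\mathrm{StQP}_K$ requires $\Omega(N)$ randomized queries and $\Omega(\sqrt N)$ quantum queries in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $2\le K\le n/2$ and $N=\lfloor n/K\rfloor^K$. This holds even under the promise $\omega(G)\le K$.
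\item $K=n$ is sufficiently large and $N=\varphi^{n-2}/n$.
\end{enumerate}
The implied constants are absolute, and the bounds hold for integer matrices whose entries have bit length polynomial in $n$.
\end{theorem}

\begin{proof}
Consider the matrices of Proposition~\ref{prop:plant}. The answer to a query $(I,J)$ on $Q^{(T)}$ is determined by the known matrix $Q^{(0)}$ and the two bits $[I=T]$ and $[J=T]$. Thus a comparison can be simulated, also coherently, with $O(1)$ queries to an oracle that marks $T$. If $k+1\le K$, the only correct output is $T$. The search bounds therefore apply with $|\mathcal N|$ elements, and it remains to choose $M$.

(a) Split $[n]$ into consecutive blocks $V_1,\dots,V_K$, each of size at least $\lfloor n/K\rfloor$. Take $k=K-1$ and $Z=V_K$. Let the $k-1$ equations $Mx=0$ say that $x$ has equal sums on $V_1,\dots,V_k$. A nonzero nonnegative solution meets all these blocks, so $M$ is nondegenerate.

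The family $\mathcal N$ consists of all sets with one index in each of the $K$ blocks. Now apply Lemma~\ref{lem:blocks} to all the matrices. Both properties in Proposition~\ref{prop:plant} are preserved, and $\omega(G)\le K$.

(b) Let $m=n-1$ and $k=m-2l\ge1$, with $l$ chosen below. Take as the $j$th column of $M$ the vector
\[
(-1)^j(1,j,\dots,j^{k-2})^\top .
\]
Any $k-1$ columns are independent, so $M$ is nondegenerate. For $j_1<\dots<j_k$, the linear dependence among the corresponding columns has coefficients
\[
(-1)^{j_i}\prod_{i'\ne i}(j_i-j_{i'})^{-1}\qquad(i=1,\dots,k).
\]
These have a common sign when the parities of $j_1,\dots,j_k$ alternate. That is the case for $j_i=i+2l_i$ with $0\le l_1\le\dots\le l_k\le l$. Hence
\[
|\mathcal N|\ge\binom{k+l}{l}=\binom{m-l}{l}.
\]
The sum of $\binom{m-l}{l}$ over $0\le l\le m/2$ is the Fibonacci number $F_{m+1}\ge\varphi^{m-1}$. It has at most $n$ terms, and a largest term can be chosen with $m-2l\ge1$. For this $l$ we obtain $|\mathcal N|\ge\varphi^{n-2}/n$.
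\end{proof}

\subsection{Comparison with the upper bounds}

Let $N_{\le K}=\sum_{k=1}^K\binom nk$. Enumeration uses $O(N_{\le K})$ comparisons. Minimum finding uses $O(\sqrt{N_{\le K}})$, once inadmissible supports are placed last in the order.

For fixed $K\ge2$, Theorem~\ref{thm:comparisons}(a) matches both bounds up to constant factors. Thus the candidate-query bound of \citet{CCS2026} is optimal in the comparison model in both of their polynomial regimes: fixed cardinality and fixed clique number. For $2\le K=o(n)$, we still have $\lfloor n/K\rfloor^K=N_{\le K}^{1-o(1)}$.

For $K=n$, part (b) gives a classical lower bound of $\Omega(1.618^n)$, against a quantum upper bound of $O(1.415^n)$. On the same instances, Corollary~\ref{cor:threshold} needs only polynomially many classical threshold queries.

\section{Quantum bounds for values and matrix entries}
\label{sec:entries}

It remains to see how much a quantum algorithm can improve on the $O(n^2)$ queries of Theorem~\ref{thm:values}. We encode an exact-sum condition in the optimal value. The difficulty is that $w(I)$ is monotone in each entry of $Q$, whereas an exact-sum condition is not monotone. We therefore place each number in two entries, with opposite linear terms, and read it through a difference of two weights.

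\subsection{Encoding a sum in the continuous weights}

Fix $K\ge3$, and put $k=\lfloor K/3\rfloor$ and $m=\lfloor n/K\rfloor$. Let $X_1,\dots,X_k$ be $m\times m$ integer arrays whose elements have absolute value at most an integer $H\ge1$. A \emph{zero sum} is a choice of one element from each array with total zero.

\begin{proposition}[Sum encoding]\label{prop:sum}
There is a positive definite rational matrix $Q$ of order $n$ whose optimal value in \eqref{eq:stqp} is at most $1/(32K^2)$ if and only if a zero sum exists. Each entry of $Q$ depends on at most one array element. After multiplication by a common denominator that does not depend on the array elements, the entries have $O(\log(nH))$ bits.
\end{proposition}

\begin{proof}
\emph{Construction.} Partition $[n]$ into blocks $V_1,\dots,V_K$ of size at least $m$. Give each index $i$ a label $\lambda(i)\in[m]$, so that every label occurs in every block. Set
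\[
\kappa=\frac1{32K},\qquad \mu=\frac\kappa n,\qquad \zeta=\frac{\mu}{60k},\qquad \eta=\frac\zeta H,\qquad d=\frac{\eta^2}{25k^2}.
\]
Define the linear forms $s=e^\top x/K$ and $t_j=\sum_{i\in V_j}x_i$. For $g=1,\dots,k$ and $j>2k$, put
\[
y_g=t_g-t_{k+g},\qquad r_g=r_{k+g}=\frac{t_g+t_{k+g}}2-s,\qquad r_j=t_j-s .
\]
Since $\sum_{j=1}^Kr_j=0$, we have
\begin{equation}\label{eq:levels}
\sum_{j=1}^Kt_j^2=Ks^2+\sum_{j=1}^Kr_j^2+\frac12\sum_{g=1}^ky_g^2 .
\end{equation}
Let $C(x)$ be the sum of the following terms over all $g$, where $\xi$ stands for $\eta X_g(\lambda(i),\lambda(j))$:
\[
\begin{array}{ll}
\mu\,x_ix_j & \text{for } i\in V_g,\ j\in V_{k+g},\ \lambda(i)\ne\lambda(j),\\[2pt]
(\xi^2/2-2\xi)\,x_ix_j & \text{for } i\in V_g,\ j\in V_{2k+g},\\[2pt]
(\xi^2/2+2\xi)\,x_ix_j & \text{for } i\in V_{k+g},\ j\in V_{2k+g}.
\end{array}
\]
Let $Q$ be the matrix of the form
\[
F(x)=\kappa\|x\|_2^2+C(x)+d^{-2}\sum_jr_j^2+\Bigl(1-\frac\kappa2\Bigr)\sum_gy_g^2+\Bigl(\sum_gy_g\Bigr)^2 .
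\]
The claims about its entries follow from the definition.

Since $|\xi|\le\zeta$, the coefficients of $C$ that involve $\xi$ have absolute value at most $3\zeta\le\mu$. Hence
\begin{equation}\label{eq:Csmall}
|C(x)|\le\frac{\mu n}2\|x\|_2^2=\frac\kappa2\|x\|_2^2 ,
\end{equation}
and $Q\succ0$. From now on we scale the simplex so that $s=1$. The threshold in the statement becomes $\kappa K=1/32$.

\emph{A zero sum gives a good point.} Let $\xi_g=\eta X_g(u_g,v_g)$ with $\sum_g\xi_g=0$. In $V_g$ and $V_{k+g}$, select indices with label $u_g$, and give them weights $1+\xi_g/2$ and $1-\xi_g/2$. In $V_{2k+g}$, give weight $1$ to an index with label $v_g$. In each remaining block, give weight $1$ to any one index.

Then $r_j=0$, $y_g=\xi_g$ and $C(x)=-\sum_g\xi_g^2$. By \eqref{eq:levels}, $F(x)=\kappa K$.

\emph{A good point selects one element from each array.} Let $x\ge0$ have $s=1$, at most $K$ positive coordinates, and $F(x)\le1/32$. By \eqref{eq:Csmall}, $|r_j|\le d$ and $|y_g|\le1/4$. Hence $1/2\le t_j\le3/2$ for all $j$, so each block contains exactly one positive coordinate. Now $\|x\|_2^2=\sum_jt_j^2$, and \eqref{eq:levels} gives
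\begin{equation}\label{eq:reduced}
0\ge F(x)-\kappa K\ge\sum_gy_g^2+\Bigl(\sum_gy_g\Bigr)^2+C(x).
\end{equation}
The terms of $C(x)$ involving $\xi$ have total absolute value at most $2k\cdot3\zeta\cdot\frac94<\mu/4$. Different labels in $V_g$ and $V_{k+g}$ would contribute at least $\mu/4$, contradicting \eqref{eq:reduced}. The labels therefore agree. Together with the label in $V_{2k+g}$, they select an element $\xi_g/\eta$ of $X_g$.

\emph{The selected elements sum to zero.} Put $\alpha_g=1+r_g$ and $\beta_g=1+r_{2k+g}$. Then
\[
C(x)=\sum_g\bigl(\xi_g^2\alpha_g\beta_g-2\xi_g\beta_gy_g\bigr).
\]
By \eqref{eq:reduced} and the Cauchy--Schwarz inequality,
\begin{align*}
0&\ge\sum_g(y_g-\xi_g\beta_g)^2+\Bigl(\sum_gy_g\Bigr)^2+\sum_g\xi_g^2\beta_g(\alpha_g-\beta_g)\\
&\ge\frac1{k+1}\Bigl(\sum_g\xi_g\beta_g\Bigr)^2-3kd .
\end{align*}
If $\sum_g\xi_g\ne0$, then integrality gives $|\sum_g\xi_g\beta_g|\ge\eta-kd\ge\eta/2$. The last line is then at least $\eta^2/(8k)-3\eta^2/(25k)>0$, a contradiction.
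\end{proof}

\subsection{Query bounds}

We use the following theorem of \citet{BelovsSpalek2013}; see also Theorem~5 and Proposition~11 in the arXiv version of \citet{BelovsRosmanis2014}. Fix $k$, and let $q=2N^k$. Given query access to $Y\in\{0,\dots,q-1\}^N$, deciding whether $k$ elements at distinct positions sum to zero modulo $q$ requires $\Omega(N^{k/(k+1)})$ quantum queries.

\begin{theorem}[Quantum value and entry queries]\label{thm:entries}
Fix $K\ge3$ and let $k=\lfloor K/3\rfloor$. In the value model and in the entry model, $\mathrm{StQP}_K$ requires $\Omega(n^{2k/(k+1)})$ quantum queries, and in particular $\Omega(n^{2-6/(K+1)})$. This holds for integer matrices with $O(\log n)$-bit entries, under either one of the promises $Q\succ0$ and $\omega(G)\le K$.

Conversely, $O(n^{2-2/(K+1)}\log^3n)$ quantum entry queries suffice for every $Q$.
\end{theorem}

\begin{proof}
For fixed $K$, a value query costs $O(1)$ entry queries, so it is enough to prove the lower bound for entries. Take $N=m^2$, and identify the positions of $Y$ with $[m]^2$. Color them independently and uniformly with $k$ colors, and choose $j\in\{0,\dots,k-1\}$ uniformly. Let $X_g$ agree with $Y$ on positions of color $g$ and equal $kq$ elsewhere. Then subtract $jq$ from every element of $X_1$.

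A zero sum cannot use a position of the wrong color, because its total would then be at least $kq-jq>0$. It therefore gives $k$ distinct positions of $Y$ whose elements sum to $jq$. Conversely, if $Y$ is a yes-instance, a zero sum exists with probability at least $k^{-k-1}$.

Apply Proposition~\ref{prop:sum} with $H=kq$. Each entry query costs $O(1)$ queries to $Y$. The value of a returned support can be checked against the threshold with $O(1)$ further queries. A constant number of repetitions thus decides the instance $Y$ with bounded error. Since $N=\Theta(n^2)$ and $k+1\ge(K+1)/3$, the lower bounds for $Q\succ0$ follow.

For the promise $\omega(G)\le K$, apply Lemma~\ref{lem:blocks} to $V_1,\dots,V_K$, with a constant that is valid for all inputs $Y$. This does not decrease the objective on the simplex. It preserves the value of the point constructed from a zero sum, so the reduction remains valid.

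The upper bound is proved in Appendix~\ref{app:walk}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For fixed $K$, the quadratic query advantage of quantum support search is real, and cannot be improved, when supports can only be tested and compared. Once their values can be read, the geometry of admissible supports brings the classical cost down to $\Theta(n^2)$. The remaining quantum saving in the exponent is $O(1/K)$.

Several questions remain open. For unrestricted StQP, the base of the classical comparison complexity lies between $\varphi$ and $2$, and the classical value complexity lies between $n^2$ and $n^3$. We do not know whether the comparison bound $\Omega(n^K)$ holds for positive definite matrices. The constant in the entry exponent $2-\Theta(1/K)$ is also undetermined.

\appendix

\section{Bit length in Proposition~\ref{prop:plant}}
\label{app:bits}

Let the entries of $M$ have at most $b$ bits. The $d_i$ have $O(n)$ bits. By Cramer's rule, the coordinates of each $x^\sigma$ are ratios of integers with $(n+b)^{O(1)}$ bits. Any $L$ exceeding the reciprocal of the smallest positive such coordinate is suitable, so $L$ can be chosen with $(n+b)^{O(1)}$ bits.

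By Sylvester's criterion and Cramer's rule, admissibility is determined by the signs of determinants of order at most $n$ and of sums of such determinants. The value of an admissible $I$ is a ratio $p_I/\delta_I$ of similar expressions, with $\delta_I>0$. Comparisons are determined by the sign of $p_I\delta_J-p_J\delta_I$. Explicit formulas are given in \citet[Propositions~3 and~4]{CCS2026}.

For $Q(\varepsilon)$, all these expressions are polynomials in $\varepsilon$ with integer coefficients. The coefficients are bounded in absolute value by an integer $A=2^{(n+b)^{O(1)}}$. If such a polynomial is nonzero, its lowest-order term determines its sign for $0<\varepsilon\le1/(A+2)$, because $A\varepsilon/(1-\varepsilon)<1$ there.

Properties (a) and (b) hold for all sufficiently small $\varepsilon$, so they hold on this whole interval. We may take $Q^{(T)}=(A+2)\,Q(1/(A+2))$.\hfill$\square$

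\section{The upper bound in Theorem~\ref{thm:entries}}
\label{app:walk}

Order all $K$-sets, admissible or not, by $w(I)$, with a fixed rule for ties. Given a known family $\mathcal A$ of $K$-sets and an incumbent $J$ whose entries have been read, we first decide whether some member of $\mathcal A$ precedes $J$.

Following \citet{ChildsEisenberg2005}, walk on the Johnson graph of $r$-subsets of $[n]$, storing the corresponding principal submatrix. A subset is marked if it contains a member of $\mathcal A$ that precedes $J$. Setup costs $\mathsf S=O(r^2)$ queries, an update costs $\mathsf U=O(r)$, and checking is free. The spectral gap is $\gamma=\Omega(1/r)$. If any subset is marked, the marked fraction is at least $\rho=\Omega((r/n)^K)$.

The search theorem of \citet{MNRS2011} gives a bounded-error cost of $O(\mathsf S+\mathsf U/\sqrt{\gamma\rho})$. For $r=\lceil n^{K/(K+1)}\rceil$, this is
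\[
O\bigl(r^2+(n/r)^{K/2}r^{3/2}\bigr)=O(n^{2K/(K+1)}).
\]

Now list the $K$-sets in a uniformly random order. Binary search over initial segments finds the first listed set that precedes $J$, using $O(\log n)$ decisions. This set is uniform among those preceding $J$. Repeating with fresh random orders reaches the minimum after $O(\log n)$ rounds in expectation.

Amplify each decision by $O(\log n)$ repetitions, and stop after a suitable constant multiple of $\log n$ rounds. This gives the stated bound. The final $K$-set contains an optimal admissible support, which is found by reading its submatrix.\hfill$\square$

\end{document}
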